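\documentclass[a4paper,UKenglish]{lipics-v2021}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dW}{\mathrm{d^{per}_{W,1}}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}

\title{Distortion bounds for additive $L_1$-embeddings of persistence diagrams with few points}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Additive $L_1$-embeddings of persistence diagrams}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Computational geometry}
\keywords{persistence diagrams, Wasserstein distance, quadtrees, metric embeddings}
\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams are often turned into vectors by assigning a vector to each point and adding up. The quadtree embedding of Chen and Wang is additive in this sense, and it maps diagrams on a $\Delta\times\Delta$ grid, with the 1-Wasserstein distance, into $L_1$ with distortion $O(\log\Delta)$. The known examples that force this distortion have $\Delta^{\Omega(1)}$ points. In this paper, we ask how much can be gained when each diagram has at most $n$ points. For every $n\ge\log\Delta$, we show that the least distortion of an additive $L_1$-embedding is
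\[
\min\{\log\Delta,\ (n\log\Delta)^{1/4}\},
\]
up to a factor polynomial in $\log\log\Delta$. Once $n\ge(\log\Delta)^3(\log\log\Delta)^5$, no additive embedding improves on the quadtree by more than a constant factor. The exponent $3$ cannot be lowered: for smaller exponents, a new embedding that slices the plane along random, slightly rough curves does asymptotically better.
\end{abstract}

\section{Introduction}

A persistence diagram summarizes the topology of a data set by a multiset of points in the plane \cite{EH}. To search or cluster a large collection of diagrams, it is convenient to replace each one by a vector, so that the 1-Wasserstein distance between diagrams is approximated by the $L_1$-distance between vectors. Chen and Wang \cite{CW} do this with a randomly shifted quadtree, and lose a factor $O(\log\Delta)$ in expectation on inputs of spread $\Delta$.

Their embedding is \emph{additive}: the vector of a diagram is the sum of the vectors of its points. Such vectors can be updated one point at a time, merged by addition, and averaged over a population. The guarantee, however, takes no account of the number $n$ of points in a diagram. Since $\log\Delta$ is the number of bits in a coordinate, $n$ may well be far smaller than any power of $\Delta$. This paper studies how far an additive embedding can improve on the quadtree in that situation.

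\subparagraph*{Related work on embeddings of optimal transport.}
The quadtree embedding for planar point sets goes back to Charikar \cite{Charikar} and to Indyk and Thaper \cite{IT}. Naor and Schechtman \cite{NS} proved that every $L_1$-embedding of optimal transport on the $\Delta\times\Delta$ grid has distortion $\Omega(\sqrt{\log\Delta})$. In the work closest to ours, Gartland and Ostrovskii \cite{GO} raised this to the optimal $\Omega(\log\Delta)$; see \cite{GORY} for higher dimensions. These bounds hold for all maps, additive or not, but they use measures with $\Delta^{\Omega(1)}$ atoms. For $n$-point sets, the bound in \cite{GO} is $\Omega(\log n)$. This is only $\Omega(\log\log\Delta)$ when $n$ is polylogarithmic in $\Delta$.

There are also upper bounds in terms of $n$ alone. The sliced Wasserstein distance of Carri\`ere, Cuturi and Oudot \cite{CCO} is an additive $L_1$-embedding of distortion $O(n^2)$. Backurs and Indyk \cite{BI} obtain distortion $O(\log n)$ for planar point sets, but into the quasi-normed space $\ell_{1-\varepsilon}$. Bagchi et al.\ \cite{TEMPLE} study additive $L_1$-embeddings of diagrams in general, and construct one whose loss is polylogarithmic in $n$ and in the scale of the distance being measured. For $n\ge\log\Delta$, we know of no earlier additive $L_1$-embedding with a proven distortion of $o(\log\Delta)$.

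\subparagraph*{New work.}
Let $D(n,\Delta)$ be the least distortion of an additive $L_1$-embedding of diagrams with at most $n$ points and coordinates in $\{0,\dots,\Delta\}$. Write $K=\log\Delta$, and assume $\Delta\ge4$ and $n\ge K$.
\begin{itemize}
\item In Section~\ref{sec:lower}, we prove that
\[
D(n,\Delta)=\Omega\big(\min\{K,\ (nK)^{1/4}(\log K)^{-5/4}\}\big)
\]
(Theorem~\ref{thm:lower}). Hence the embedding of \cite{CW} is optimal among additive embeddings, up to a constant factor, for all $n\ge K^3\log^5K$. The hard diagrams consist of a few long rows of points.
\item In Section~\ref{sec:upper}, we prove that
\[
D(n,\Delta)=O\big(\min\{K,\ (nK)^{1/4}(\log K)^{7/2}\}\big)
\]
(Theorem~\ref{thm:upper}). Hence the exponents of $n$ and $K$ in the lower bound are exact, and the quadtree is not optimal when $n=o(K^3/\log^{14}K)$.
\end{itemize}
Both proofs come from one picture. An additive embedding is a weighted family of curves, and it measures the imbalance between two diagrams across each curve. A curve that bends by an angle $\beta$ at each of $K$ scales keeps its length within a constant factor only if $\beta=O(K^{-1/2})$. The lower bound uses diagrams that such flat curves separate poorly. The upper bound uses curves that bend by this much.

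\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base $2$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The symbol $|\cdot|$ denotes the Euclidean norm, and also the length of a curve.

\subsection{Persistence diagrams and additive embeddings}

Let $\mathcal D(n,\Delta)$ consist of all multisets of at most $n$ points from $\{(x,y)\in\Z^2:0\le x<y\le\Delta\}$. The \emph{1-Wasserstein distance} $\dW(\PP,\QQ)$ is the least cost of a partial matching between $\PP$ and $\QQ$. A matched pair $(p,q)$ costs $|p-q|$, and an unmatched point costs its distance to the diagonal $y=x$.

\begin{definition}[Additive embedding]
A map $\Phi$ from $\mathcal D(n,\Delta)$ to an $L_1$ space is \emph{additive} if $\Phi(\PP)=\sum_{p\in\PP}\phi(p)$ for some map $\phi$ on points. It has \emph{distortion} at most $D$ if, after multiplying $\Phi$ by a constant,
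\begin{equation}\label{eq:distortion}
\dW(\PP,\QQ)/D\le\|\Phi(\PP)-\Phi(\QQ)\|_1\le\dW(\PP,\QQ)\qquad\text{for all }\PP,\QQ\in\mathcal D(n,\Delta).
\end{equation}
The infimum of $D$ over all additive maps is $D(n,\Delta)$.
\end{definition}

This includes random additive maps whose guarantee holds in expectation, because the probability space can be made part of the measure space. In particular it includes the embedding of \cite{CW}. That embedding has a coordinate for each cell of a randomly shifted hierarchy of grids that avoids the diagonal, equal to the side length of the cell times the number of points in it.

\begin{theorem}[\cite{CW}]\label{thm:CW}
For all $n\ge1$ and $\Delta\ge2$, we have $D(n,\Delta)\lesssim\log\Delta$.
\end{theorem}

\subsection{Relation to optimal transport}

We identify a multiset with its counting measure. For a compactly supported signed measure $\mu$ of total mass zero, let $\|\mu\|_\OT=\sup\int f\,d\mu$, where $f$ ranges over the $1$-Lipschitz functions. If $\mu$ is the difference of two multisets of equal size, then by Kantorovich duality the supremum is attained and equals the least cost of a perfect matching. As in \cite{RHBK}, we deal with the diagonal by reflecting in it. We write $\bar p$ for the mirror image of $p$. The following is proved in Appendix~\ref{app}.

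\begin{observation}\label{obs:reflect}
The measure $\mu=(\PP+\bar\QQ)-(\QQ+\bar\PP)$ satisfies $\dW(\PP,\QQ)\le\|\mu\|_\OT\le2\,\dW(\PP,\QQ)$.
\end{observation}

\subsection{Polygons and rigid motions}

A \emph{simple region} is the bounded region enclosed by a simple polygon. For an oriented closed polygon $\gamma$, possibly self-intersecting, let $w_\gamma:\R^2\to\Z$ be its winding number. Subdivide $\gamma$ at its self-intersections and split the resulting closed walk into cycles. This shows that $w_\gamma$ is almost everywhere a signed sum of indicators of simple regions, with total perimeter at most $|\gamma|$. In particular, $\|w_\gamma\|_1\le|\gamma|^2$.

A \emph{motion} $g$ is a rotation by an angle $\theta$ followed by a translation by $z\in\R^2$. The measure $dg=d\theta\,dz/2\pi$ is invariant under inversion and under composition with a fixed motion. We will use that the translations which make a segment of length $a$ meet a polygonal curve of length $\ell$ have area at most $a\ell$.

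\section{A lower bound for additive embeddings}
\label{sec:lower}

\subsection{Description of the hard diagrams}

Fix integers $t,L\ge2$ and put $m=t^2L^2$. For a scale $r\ge1$, put $\Lambda=tLr$, so that $mr=tL\Lambda$. The \emph{pattern} at scale $r$ has $4t$ \emph{rows} $[0,\Lambda]\times\{jr\}$, where $0\le j<4t$. They lie in the \emph{window} $\Pi=[0,\Lambda]\times[0,4tr]$, whose diameter is at most $3\Lambda$. Rows $4i,\dots,4i+3$ form \emph{block} $i$, which spans the rectangle $\Pi_i=[0,\Lambda]\times[4ir,(4i+3)r]$.

Give the rows of block $i$ the signs $\varepsilon_i,-\varepsilon_i,-\varepsilon_i,\varepsilon_i$, where the $\varepsilon_i\in\{\pm1\}$ are independent and uniform. Cut each row into $tL^2$ \emph{slots} of length $r/L$. Choose an independent uniform point in each slot, as in the jittered sampling of discrepancy theory \cite{BC}, and give it the sign of its row. Let $\mu_r$ be the resulting signed measure. It has $2m$ positive and $2m$ negative points, and points of opposite signs are at least $r$ apart.

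The two hard diagrams are the positive and the negative points of $\mu_r$, at a random scale, after a random motion and rounding to the grid.

\begin{theorem}\label{thm:lower}
Let $\Delta\ge4$, $K=\log\Delta$ and $n\ge K$. Then
\[
D(n,\Delta)\gtrsim\min\big\{K,\ (nK)^{1/4}(\log K)^{-5/4}\big\}.
\]
In particular, $D(n,\Delta)\asymp\log\Delta$ whenever $n\ge K^3\log^5K$.
\end{theorem}

\subsection{Proof of the lower bound}

We follow the scheme of Gartland and Ostrovskii \cite{GO}: bound the response of a single region, summed over all scales, by its perimeter. Their test measures are spread over the whole grid. Ours sit in a small window, and a general curve may respond to them too strongly at any one scale. The new step is to show that the response is small where the curve is nearly straight (Lemma~\ref{lem:flat}). A curve must be nearly straight at most scales. This principle underlies Jones's traveling salesman theorem \cite{Jones}, and flatness of cuts was used for $L_1$-embeddings by Cheeger and Kleiner \cite{CK}.

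Let $\nu_i$ be the measure on the rows of block $i$ with linear density $L/r$ and signs $+,-,-,+$. For $f\in L_1(\R^2)$, define
\[
N_r(f)=\frac1{mr}\int\E\Big|\int f\circ g\,d\mu_r\Big|\,dg,\qquad
M_r(f)=\frac1{mr}\int\Big(\sum_i\Big(\int f\circ g\,d\nu_i\Big)^2\Big)^{1/2}dg.
\]
Both are seminorms. Since $\mu_r$ and $\sum_i\nu_i$ have total variation $4m$,
\begin{equation}\label{eq:area}
N_r(f)\le4\|f\|_1/r\qquad\text{and}\qquad M_r(f)\le4\|f\|_1/r.
\end{equation}
Let $\omega(x)=\min\{x,x^{-1/2}\}$. For any $\ell>0$, the sum of $\omega(\ell/r)$ over all powers of two $r$ is $O(1)$.

\begin{lemma}\label{lem:simple}
If $A$ is a simple region of perimeter $\ell$, then
\[
\text{(a)}\ \ M_r(\one_A)\lesssim\ell\Big(\omega(\ell/r)+\frac1{\sqrt t}\Big),\qquad
\text{(b)}\ \ N_r(\one_A)-M_r(\one_A)\lesssim\ell\Big(\omega(\ell/r)+\frac1{L\sqrt t}\Big).
\]
\end{lemma}
\begin{proof}
For $\ell\le r$, both claims follow from \eqref{eq:area}, so let $\ell>r$. Only motions for which $g(\Pi)$ meets $\partial A$ contribute. Cutting $\partial A$ into $\lceil\ell/(tr)\rceil$ arcs of length at most $tr$ shows that these motions have measure $S\lesssim\Lambda(tr+\ell)$.

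(a) Since $1-x-x^2+x^3=(1-x)(1-x^2)$, the Fourier transform of $\nu_i$ satisfies
\[
|\widehat{\nu_i}(\xi)|\lesssim(L/r)\min\{\Lambda,1/|\xi_1|\}\min\{1,r^2|\xi|^2\}.
\]
The mean of $|\widehat{\nu_i}|^2$ on the circle $|\xi|=\tau$ is therefore $\lesssim(L/r)^2(\Lambda/\tau)\min\{1,r^4\tau^4\}$. Next, we have $\|\one_A(\cdot+h)-\one_A\|_2^2\le\ell|h|$. Taking $h=(1/\tau,0)$ and $h=(0,1/\tau)$ gives $\int_{\tau\le|\xi|\le2\tau}|\widehat{\one_A}|^2\lesssim\ell/\tau$. By Plancherel's theorem, with $\tau$ running over the powers of two,
\[
\int\Big(\int\one_A\circ g\,d\nu_i\Big)^2dg\lesssim\frac{L^2\Lambda\ell}{r^2}\sum_\tau\frac{\min\{1,r^4\tau^4\}}{\tau^2}\lesssim L^2\Lambda\ell.
\]
Cauchy--Schwarz now gives $M_r(\one_A)\lesssim\sqrt{S\cdot tL^2\Lambda\ell}/(tL\Lambda)\lesssim\sqrt{r\ell}+\ell/\sqrt t$.

(b) Given the signs, $\int\one_A\circ g\,d\mu_r$ has mean $\sum_i\varepsilon_i\int\one_A\circ g\,d\nu_i$. The expected absolute value of this mean is at most the integrand of $M_r$. The conditional variance is at most the number $Y(g)$ of slots whose image meets $\partial A$. The slots have total length $4t\Lambda$, so $\int Y\,dg\le4t\Lambda\ell$. Hence
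\[
N_r(\one_A)-M_r(\one_A)\le\frac1{mr}\int\sqrt Y\,dg\le\frac{\sqrt{S\cdot4t\Lambda\ell}}{tL\Lambda}\lesssim\frac1L\Big(\sqrt{r\ell}+\frac\ell{\sqrt t}\Big).\qedhere
\]
\end{proof}

To improve on part (a) for flat curves, we extend $M_r$ to arcs. Let $h_i$ be $1$ on $[4ir,(4i+1)r]$, $-1$ on $[(4i+2)r,(4i+3)r]$, and $0$ elsewhere. For an oriented polygonal arc $\Gamma$, put
\[
a_i(\Gamma)=\frac Lr\int_\Gamma\one_{[0,\Lambda]}(x)\,h_i(y)\,dx,\qquad
M_r(\Gamma)=\frac1{mr}\int\Big(\sum_ia_i(g\Gamma)^2\Big)^{1/2}dg.
\]
This is subadditive under concatenation. The winding number of a closed polygon changes along a vertical segment by the signed number of crossings. Thus $a_i(\gamma)=-\int w_\gamma\,d\nu_i$ for closed $\gamma$ in general position, and so $M_r(\gamma)=M_r(w_\gamma)$ for every closed $\gamma$.

The \emph{excess} of an arc is its length minus the length of its chord. An arc is \emph{taut} if every subarc of length at least $1$ is at most twice as long as its chord.

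\begin{lemma}\label{lem:flat}
Let $\ell\ge\Lambda$, and let $\Gamma$ be a taut arc with length at most $\ell$ and excess $e$. Then
\[
M_r(\Gamma)\lesssim\frac{\log m}{\sqrt t}\Big(\sqrt{\ell e}+\frac\ell L\Big).
\]
\end{lemma}
\begin{proof}
Parametrize $\Gamma$ by arc length $s$. Let $v$ be the unit vector along its chord (any unit vector if the chord is a point), and let $\kappa=\langle\Gamma',v^\perp\rangle$. Then $\int\kappa^2\le2\int(1-\langle\Gamma',v\rangle)=2e$. Cut $\Gamma$ into at most $2\ell/\Lambda$ pieces of length at most $\Lambda$. By Cauchy--Schwarz, it suffices to show for each piece $\Gamma_0$ that
\begin{equation}\label{eq:piece}
M_r(\Gamma_0)\lesssim\frac{\Lambda\alpha\log m}{\sqrt t},\qquad\text{where }\alpha=\Big(\frac1\Lambda\int_{\Gamma_0}\kappa^2\,ds\Big)^{1/2}+\frac1L.
\end{equation}

We may assume $v=(1,0)$. Let $g$ have angle $\theta$, and put $\rho=|\sin\theta|+\alpha$. The mean of $1/\rho$ over $\theta$ is $O(\log m)$. Along $g\Gamma_0$ we have $\sin\theta\,dx=\cos\theta\,dy-\kappa\,ds$ and $|dx|\le ds$. Therefore
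\[
|a_i(g\Gamma_0)|\le\frac L{r\rho}\big(|a_i'|+a_i''\big),\qquad
a_i'=\int_{g\Gamma_0}\one_{[0,\Lambda]}(x)h_i(y)\,dy,\qquad
a_i''=\int_{g\Gamma_0}\one_{\Pi_i}\,(|\kappa|+\alpha)\,ds.
\]

The function $h_i$ has a primitive that is bounded by $r$ and vanishes outside $[4ir,(4i+3)r]$. So $|a_i'|/r$ is at most the number of endpoints of $g\Gamma_0$ in $\Pi_i$ plus the number of its crossings with the two vertical sides of $\Pi_i$. For each $\theta$, this gives $\int|a_i'|\,dz\lesssim\Lambda r^2$. The terms $a_i'$ thus contribute $O(r\log m)$ to $M_r(\Gamma_0)$. This is within \eqref{eq:piece}, because $\Lambda\alpha\ge tr$.

We turn to $a_i''$. The motions that place two given points at distance $d$ both in $\Pi_i$ have measure $\lesssim\Lambda r\min\{1,r/d\}$. By tautness, for the points with parameters $s$ and $s'$ this is $\lesssim\Lambda r\min\{1,r/|s-s'|\}$. The integral of the last expression over $s'$ is $\lesssim\Lambda r^2\log m$. Expanding the square and using $2xy\le x^2+y^2$, we get
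\[
\int(a_i'')^2\,dg\lesssim\Lambda r^2\log m\int_{\Gamma_0}(|\kappa|+\alpha)^2ds\lesssim\Lambda^2r^2\alpha^2\log m.
\]
The arc $g\Gamma_0$ has width at most $\Lambda$ and height at most $\Lambda|\sin\theta|+\int_{\Gamma_0}|\kappa|\le\Lambda\rho$. The window has height $4\Lambda/L\le4\Lambda\rho$. So for each $\theta$, the vector $a''=(a_i'')_i$ is nonzero only for translations in a set of area $\lesssim\Lambda^2\rho$. Consequently,
\[
\int\frac{\|a''\|_2}\rho\,dg\le\Big(\int_{a''\ne0}\frac{dg}{\rho^2}\Big)^{1/2}\Big(\sum_i\int(a_i'')^2dg\Big)^{1/2}\lesssim\sqrt t\,\Lambda^2r\alpha\log m.
\]
Multiplying by $L/r$ and dividing by $mr=tL\Lambda$ gives \eqref{eq:piece}.
\end{proof}

We now choose the scales. Put $b=\lceil\log m\rceil$ and $B=2^b$, and let $J\ge1$ be an integer. For $1\le j\le J$, let $\mathcal R_j$ be the set of the $b$ powers of two in $[B^{3j-2},B^{3j-1})$. Let $\mathcal R=\bigcup_j\mathcal R_j$.

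\begin{lemma}\label{lem:sobolev}
Every compactly supported, continuous, piecewise linear $f:\R^2\to\R$ satisfies
\[
\sum_{r\in\mathcal R}N_r(f)\lesssim\Big(1+\frac{b^2}{\sqrt t}\Big(\sqrt J+\frac JL\Big)\Big)\|\nabla f\|_1.
\]
\end{lemma}
\begin{proof}
We have $f=\int_0^\infty(\one_{f>c}-\one_{f<-c})\,dc$, and almost every level set of $f$ is a disjoint union of simple polygons. By the coarea formula, it suffices to prove the inequality for $\one_A$, where $A$ is a simple region, with its perimeter $\ell$ in place of $\|\nabla f\|_1$. By Lemma~\ref{lem:simple}(b), we may also replace $N_r$ by $M_r$.

Put $\ell_j=B^{3j}$. For $r\in\mathcal R_j$ we have $r\ge B\ell_{j-1}$ and $\Lambda\le\ell_j$. The first $j\ge1$ with $\ell_j>\ell$ contributes $\lesssim\ell(1+b/\sqrt t)$, by Lemma~\ref{lem:simple}(a). All later scales exceed $\ell$, and together they contribute $\lesssim\ell$, by \eqref{eq:area}. It remains to treat the indices with $\ell_j\le\ell$.

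For these indices we straighten the boundary in stages. Let $\gamma_0=\partial A$, oriented so that $w_{\gamma_0}=\one_A$. Cut $\gamma_{j-1}$ into at most $2\ell/\ell_j$ arcs of length at most $\ell_j$. While one of these arcs is not taut, replace an offending subarc by its chord. Each replacement saves length at least $1/2$, so the process ends with a closed polygon $\gamma_j'$ made of taut arcs. Replace each of these arcs by its chord to obtain $\gamma_j$. The savings $e_j=|\gamma_{j-1}|-|\gamma_j|$ are nonnegative, and $\sum_je_j\le\ell$. We write
\[
\one_A=(\one_A-w_{\gamma_{j-1}})+(w_{\gamma_{j-1}}-w_{\gamma_j'})+w_{\gamma_j'}
\]
and bound $\sum_{r\in\mathcal R_j}M_r$ on each of the three terms.

(i) The polygons $\gamma_{k-1}$ and $\gamma_k$ differ by at most $2\ell/\ell_k$ closed polygons, each of length at most $2\ell_k$. So $\|w_{\gamma_{k-1}}-w_{\gamma_k}\|_1\le8\ell\ell_k$, and hence $\|\one_A-w_{\gamma_{j-1}}\|_1\lesssim\ell\ell_{j-1}$. By \eqref{eq:area}, the first term contributes $\lesssim\ell/B$.

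(ii) An offending subarc and its chord form a closed polygon whose length is at most three times the length saved. So the second term is a signed sum of indicators of simple regions of total perimeter at most $3e_j$. By Lemma~\ref{lem:simple}(a), it contributes $\lesssim e_j(1+b/\sqrt t)$.

(iii) The taut arcs of $\gamma_j'$ have total excess at most $e_j$. By Lemma~\ref{lem:flat} and Cauchy--Schwarz, the third term contributes $\lesssim(b^2/\sqrt t)(\sqrt{\ell e_j}+\ell/L)$.

Now sum over $j$, using $\sum_j\sqrt{\ell e_j}\le\ell\sqrt J$ and $B\ge L\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $D(n,\Delta)$ is at least $1$ and nondecreasing in $n$, we may assume that $\Delta$ is large and that $n\le K^4$. Choose
\[
L=\big\lfloor\sqrt{K/\log K}\big\rfloor,\qquad t=\big\lfloor\sqrt{n/2}\,/L\big\rfloor,\qquad J=\lfloor K/(4b)\rfloor.
\]
Then $t,L\ge2$ and $2m\le n$. Moreover $b\asymp\log K$, $J\asymp L^2$, and $L\sqrt t\asymp(nK/\log K)^{1/4}$. Every $r\in\mathcal R$ has $r\ge B\ge16$ and $\Lambda\le\Delta^{3/4}$.

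Let $\Phi$ be an additive map into $L_1(\Xi)$ that satisfies \eqref{eq:distortion}. Diagrams with at most one point show that $\phi$ is $1$-Lipschitz and that $\|\phi(p)\|_1\le\Delta$. Put $\Delta_0=\lfloor\Delta/12\rfloor$ and $G=[0,4\Delta_0]\times[8\Delta_0,12\Delta_0]$, and let $G'$ be the concentric square of side $2\Delta_0$. Multiply $\phi$ by a $(1/\Delta_0)$-Lipschitz cutoff that equals $1$ on $G'$ and $0$ outside $G$. Then interpolate linearly on the standard triangulation of $\Z^2$. This gives an $O(1)$-Lipschitz map $\psi:\R^2\to L_1(\Xi)$, supported in $G$, that agrees with $\phi$ on $G'\cap\Z^2$.

The coordinate functions $f_\xi(p)=\psi(p)(\xi)$ satisfy $\int_\Xi\|\nabla f_\xi\|_1\,d\xi\lesssim\Delta^2$. Applying Lemma~\ref{lem:sobolev} to each $f_\xi$ and integrating over $\xi$ gives
\begin{equation}\label{eq:vector}
\sum_{r\in\mathcal R}\frac1{mr}\int\E\Big\|\int\psi\circ g\,d\mu_r\Big\|_1dg\lesssim\Big(1+\frac{b^2}{\sqrt t}\Big(\sqrt J+\frac JL\Big)\Big)\Delta^2.
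\end{equation}

For each $r\in\mathcal R$, the motions with $g(\Pi)\subseteq G'$ have measure $\gtrsim\Delta^2$. For such a motion, round the positive and the negative points of the moved pattern to nearest grid points. This gives $\PP,\QQ\in\mathcal D(n,\Delta)$. Each of the $2m$ points of $\PP$ is at distance at least $r/2$ from $\QQ$ and from the diagonal, so $\dW(\PP,\QQ)\ge mr$. Hence $\|\int\psi\circ g\,d\mu_r\|_1\ge mr/D-O(m)$. There are $Jb$ scales, all at least $B$, so \eqref{eq:vector} yields
\[
\frac1D\lesssim\frac1B+\frac1{Jb}+\frac b{\sqrt t}\Big(\frac1{\sqrt J}+\frac1L\Big)\lesssim\frac1K+\frac{(\log K)^{5/4}}{(nK)^{1/4}}.
\]
This is the first claim. The second follows from it and Theorem~\ref{thm:CW}.
\end{proof}

\section{A nearly matching embedding via rough slices}
\label{sec:upper}

\subsection{Description of the embedding}

The parameters of Section~\ref{sec:lower} are not used again. Put $\lambda=\log n$, $\beta=K^{-1/2}$ and $b=\lceil18\lambda\rceil$. Fix a smooth, radial, nonzero function $\chi:\R^2\to[0,1]$ supported in the unit disk. For $s>0$, let $Z$ be a uniformly random translate of $2s\Z^2$, let $(\varepsilon_z)_{z\in Z}$ be independent uniform signs, and set
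\[
g_s(p)=s\sum_{z\in Z}\varepsilon_z\chi_z(p),\qquad\chi_z(p)=\chi\big((p-z)/s\big).
\]
At each point at most one term is nonzero. Thus $|g_s|\le s$, $|\nabla g_s|\lesssim1$ and $|\nabla^2g_s|\lesssim1/s$.

Choose a uniform residue $k_0$ modulo $b$, and a uniform vector $v$ in the disk of radius $C_0$ about the origin, where $C_0$ is a large constant. With all choices independent, let
\[
u(p)=\langle v,p\rangle+\beta\sum_{|k|\le2K,\ k\equiv k_0\ (\mathrm{mod}\ b)}g_{2^k}(p).
\]
The embedding has a coordinate for each outcome $u$ and each level $c\in\R$, with Lebesgue measure on the levels:
\[
\phi(p)(u,c)=\one[u(p)>c]-\one[u(\bar p)>c].
\]
For the measure $\mu$ of Observation~\ref{obs:reflect}, this gives
\begin{equation}\label{eq:V}
\|\Phi(\PP)-\Phi(\QQ)\|_1=\E\,V(u,\mu),\qquad\text{where }V(u,\mu)=\int_\R\big|\mu\{u>c\}\big|\,dc.
\end{equation}
The quantity $V(u,\mu)$ is a one-dimensional transport cost, and it is computed by sorting the values of $u$. With $\beta=0$ we would get a version of the sliced Wasserstein distance \cite{CCO}. Slicing by nonlinear functions appears in \cite{Kolouri}; what we add is the multiscale choice of $u$ and its analysis.

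\begin{theorem}\label{thm:upper}
Let $\Delta\ge4$, $K=\log\Delta$ and $n\ge K$. Then
\[
D(n,\Delta)\lesssim\min\big\{K,\ (nK)^{1/4}(\log K)^{7/2}\big\}.
\]
\end{theorem}

\subsection{Approximation guarantees}

By Theorem~\ref{thm:CW}, we may assume from now on that $\Delta$ is large and that $K\le n\le K^3$. In particular, $\lambda\asymp\log K$. We show that the embedding above then attains the second bound.

Call $\mu$ \emph{admissible} if it is the difference of two disjoint nonempty planar multisets of the same size, at most $2n$. Fix such a $\mu$, with support $X$ and cost $W=\|\mu\|_\OT$. We first analyze a single term $g_s$. Let $e_\theta=(\cos\theta,\sin\theta)$ with $\theta$ uniform, and for $\alpha\in[\beta/2,\beta]$ put
\[
R(s,\alpha)=\E\,V\big(\langle e_\theta,\cdot\rangle+\alpha g_s,\ \mu\big),\qquad
F_z(\theta,c)=\mu\big\{p:|\langle e_\theta,p\rangle-c|<\alpha s\chi_z(p)\big\}.
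\]
For almost every $c$, the mass $\mu\{\langle e_\theta,\cdot\rangle+\alpha g_s>c\}$ equals $\frac12\sum_z\varepsilon_zF_z(\theta,c)$ plus a term that does not depend on the signs. By symmetry and Khintchine's inequality,
\begin{equation}\label{eq:khintchine}
R(s,\alpha)\gtrsim\E_{Z,\theta}\int\Big(\sum_{z\in Z}F_z(\theta,c)^2\Big)^{1/2}dc.
\end{equation}
Also, directly from the definition, every continuous $h$ satisfies
\begin{equation}\label{eq:test}
\int h(c)F_z(\theta,c)\,dc=\alpha s\int\chi_z(p)\int_{-1}^1h\big(\langle e_\theta,p\rangle+\tau\alpha s\chi_z(p)\big)\,d\tau\,d\mu(p).
\end{equation}

The next lemma finds a scale that carries much of the cost. It rests on the fact, also used in \cite{TEMPLE}, that an optimal potential can be taken to be bounded by $W$. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:scale}
There is a power of two $r$ with $W/n\lesssim r\lesssim W$ such that the function $\sigma(z)=\int\chi((p-z)/r)\,d\mu(p)$ satisfies $\frac1r\int_{\R^2}|\sigma|\gtrsim W/\lambda$.
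\end{lemma}

Fix this $r$, and define the \emph{crowded set}
\[
H=\Big\{z\in\R^2:\ \sum_{q\in X}\frac r{r+|z-q|}>\sqrt n\Big\}.
\]
The terms with $|z-q|>nr$ add up to at most $4$. The remaining terms have total integral $\lesssim nr\lambda$ along any line. By Markov's inequality,
\begin{equation}\label{eq:crowded}
\text{every line meets $H$ in a set of length }\lesssim\sqrt n\,r\lambda.
\end{equation}
At least half of $\int|\sigma|$ lies in $H$, or at least half lies outside it. In the first case we use wide bumps, of height about $r/\lambda$. In the second we use bumps of radius $r$.

\begin{lemma}\label{lem:heavy}
Suppose that $\frac1r\int_H|\sigma|\gtrsim W/\lambda$. Then there is a power of two $s\asymp r\sqrt K/\lambda$ such that $R(s,\alpha)\gtrsim W/(\lambda^2(nK)^{1/4})$ for all $\alpha\in[\beta/2,\beta]$.
\end{lemma}
\begin{proof}
Let $f(p)=\frac1r\int_H\operatorname{sgn}\sigma(y)\,\chi((p-y)/r)\,dy$. Then $\int f\,d\mu\gtrsim W/\lambda$ and $|\nabla^2f|\lesssim1/r$. So $f(\cdot+y)-f$ is $O(|y|/r)$-Lipschitz. We can therefore choose a power of two $s$, with $\beta s$ a small constant multiple of $r/\lambda$, such that
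\begin{equation}\label{eq:shifted}
\int f(p+y)\,d\mu(p)\gtrsim W/\lambda\qquad\text{whenever }|y|\le\beta s.
\end{equation}
Note that $\beta s\le r$ and $s\ge2r$.

Fourier inversion in polar coordinates gives $\chi(p)=\E_\theta\,\kappa(\langle e_\theta,p\rangle)$, where
\[
\kappa(c)=\frac1{4\pi}\int_\R|\tau|\,\widehat\chi(\tau,0)\,e^{i\tau c}\,d\tau.
\]
Two integrations by parts show that $|\kappa(c)|\lesssim1/(1+c^2)$. For $z\in Z$, define
\[
h_z(\theta,c)=\frac1r\int_{y\in H,\ |y-z|\le2s}\operatorname{sgn}\sigma(y)\,\kappa\big((c-\langle e_\theta,y\rangle)/r\big)\,dy.
\]
Then $\E_\theta\,h_z(\theta,\langle e_\theta,p\rangle)=f(p)$ whenever $|p-z|\le s+r$. Integrating first along lines perpendicular to $e_\theta$ gives $|h_z|\lesssim s$. The disks $\{|y-z|\le2s\}$ have bounded overlap, so the same computation and \eqref{eq:crowded} give $\sum_z|h_z|\lesssim\sqrt n\,r\lambda$. Thus, for all $\theta$ and $c$,
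\begin{equation}\label{eq:hnorm}
\Big(\sum_zh_z(\theta,c)^2\Big)^{1/2}\lesssim(s\sqrt n\,r\lambda)^{1/2}\asymp r(nK)^{1/4}.
\end{equation}

Let $Y$ be the projection to $\R^2$ of a uniform point on the unit sphere in $\R^3$. For every $\theta$, the variable $\langle e_\theta,Y\rangle$ is uniform on $[-1,1]$. So \eqref{eq:test} gives
\[
\E_\theta\int h_zF_z\,dc=2\alpha s\int\chi_z(p)\,\E_Yf\big(p+\alpha s\chi_z(p)Y\big)\,d\mu(p).
\]
The law of $\sum_{z\in Z}\chi_z(p)$ does not depend on $p$. Let $\zeta$ have this law, independently of $Y$. Then $\E\zeta=\frac14\int\chi$. Summing over $z$, averaging over $Z$, and using \eqref{eq:shifted},
\[
\E_{Z,\theta}\int\sum_zh_zF_z\,dc=2\alpha s\,\E\Big[\zeta\int f(p+\alpha s\zeta Y)\,d\mu(p)\Big]\gtrsim\frac{rW}{\lambda^2}.
\]
The lemma follows from Cauchy--Schwarz, \eqref{eq:hnorm} and \eqref{eq:khintchine}.
\end{proof}

In the second case, an average line through an uncrowded bump has few nonzero terms $F_z$. The difficulty is that $F_z$ might be concentrated on exceptional lines that have many. We exclude this by moving the angle $\theta$ into the complex plane in small steps, while smoothing in $c$.

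\begin{lemma}\label{lem:light}
Suppose that $\frac1r\int_{\R^2\setminus H}|\sigma|\gtrsim W/\lambda$. Then $R(r,\alpha)\gtrsim W/(\lambda^{5/2}(nK)^{1/4})$ for all $\alpha\in[\beta/2,\beta]$.
\end{lemma}
\begin{proof}
Rescale so that $s=r=1$; then $W\gtrsim1$. Let $G=\{z\notin H:|\sigma(z)|\ge n^{-2}\}$. The support of $\sigma$ has area $O(n)$, so
\[
\E\sum_{z\in Z\cap G}|\sigma(z)|=\frac14\int_G|\sigma|\gtrsim W/\lambda.
\]
Let $N_0(\theta,c)$ be the number of $z\in Z$ with $F_z(\theta,c)\ne0$, or $1$ if there are none. Then $(\sum_zF_z^2)^{1/2}\ge\sum_z|F_z|N_0^{-1/2}$. By \eqref{eq:khintchine}, it suffices to prove, for every $Z$ and every $z\in Z\cap G$, that
\begin{equation}\label{eq:goal}
\E_\theta\int|F_z|\,N_0^{-1/2}\,dc\gtrsim\frac{\alpha|\sigma(z)|}{(\lambda^3\alpha\sqrt n)^{1/2}}\asymp\frac{|\sigma(z)|}{\lambda^{3/2}(nK)^{1/4}}.
\end{equation}
Translate so that $z=0$, and write $F=F_z$. This function vanishes for $|c|>2$.

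\emph{Step 1: a harmonic majorant for $N_0$.} The periodic Poisson kernel
\[
P(x+iy)=\sum_{j\in\Z}\frac y{y^2+(x+2\pi j)^2}
\]
is positive and harmonic for $y>0$. It is at least $1/(5y)$ if $|x|\le2y$, and it is $O(1/y)$ if $y\le2$. Changing $x$ by $h$ changes it by a factor of at most $(1+|h|/y)^2$.

Let $c^*$ be the point of $[-2,2]$ nearest to $c$. For $q\in X$ with $|q|>\lambda^3$, put $\theta_q^\pm(c)=\arg q\pm\arccos(c^*/|q|)$. These angles are $(2/|q|)$-Lipschitz in $c$. For $w=\theta+i\eta$ with $\eta\ge0$, define
\[
N(w,c)=\lambda^3+\sum_{q\in X,\ |q|>\lambda^3}\ \sum_\pm\frac\alpha{|q|}\,P\Big(w-\theta_q^\pm(c)+\frac{i\alpha}{|q|}\Big).
\]
This is harmonic in $w$, and it has the following properties:
\begin{align}
N_0(\theta,c)&\lesssim N(\theta,c)&&\text{if }|c|\le2,\label{eq:N1}\\
N(w,c)&\lesssim\lambda^3+\alpha\sqrt n/\eta&&\text{if }0<\eta\le1,\label{eq:N2}\\
N(w,c+h)^{-1/2}&\le\Big(1+\frac{2|h|}{\alpha+\lambda^3\eta}\Big)N(w,c)^{-1/2}&&\text{for all }h\in\R.\label{eq:N3}
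\end{align}
For \eqref{eq:N1}, note that each bump counted by $N_0$ contains its own point $q\in X$ with $|\langle e_\theta,q\rangle-c|<\alpha$. The points with $|q|\le\lambda^3$ account for $O(\lambda^3)$ bumps, because they lie within distance $1$ of a segment of length $2\lambda^3$. For any other such point, $\theta$ is within $2\alpha/|q|$ of $\theta_q^+(c)$ or $\theta_q^-(c)$ modulo $2\pi$, so $q$ contributes at least $1/5$ to $N$. Inequality \eqref{eq:N2} holds because $0\notin H$. Inequality \eqref{eq:N3} follows from the last stated property of $P$, applied to each term.

\emph{Step 2: smoothing $F$.} Let $\varphi_\delta$ be the centered Gaussian density with standard deviation $\delta$. Let $F^\delta$ be the convolution of $F$ with $\varphi_\delta$ in the variable $c$. By \eqref{eq:test}, $F^\delta$ extends to the entire, $2\pi$-periodic function of $w$ given by
\[
F^\delta(w,c)=\alpha\int\chi(p)\int_{-1}^1\varphi_\delta\big(c-p_1\cos w-p_2\sin w-\tau\alpha\chi(p)\big)\,d\tau\,d\mu(p).
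\]
If $0\le\eta\le\delta\le1$ and $|p|\le1$, the argument of $\varphi_\delta$ has imaginary part at most $\sinh\eta\le2\delta$ in absolute value. We have $|\varphi_\delta(x+iy)|=e^{y^2/(2\delta^2)}\varphi_\delta(x)$ and $\int\varphi_\delta(x+iy)\,dx=1$. As $\mu$ has total variation at most $4n$, it follows that
\begin{equation}\label{eq:mass}
\int|F^\delta(w,c)|\,dc\le60\alpha n\qquad\text{and}\qquad\int F^\delta(w,c)\,dc=2\alpha\sigma(0).
\end{equation}
So for $0\le\eta\le\delta\le1$, the quantity
\[
\Psi(\eta,\delta)=\frac1{60\alpha n}\,\E_\theta\int|F^\delta(\theta+i\eta,c)|\,N(\theta+i\eta,c)^{-1/2}\,dc
\]
lies in $(0,1]$. By \eqref{eq:N3} with $\eta=0$, followed by \eqref{eq:N1},
\begin{equation}\label{eq:start}
\alpha n\,\Psi(0,\alpha)\lesssim\E_\theta\int|F|\,N_0^{-1/2}\,dc.
\end{equation}

\emph{Step 3: increasing $\eta$ and $\delta$ in turn.} For each $c$, the function $\log|F^\delta|-\frac12\log N$ is subharmonic in $w$. Hence so is $e^{x\eta}|F^\delta|N^{-1/2}$, for every real $x$. The mean over $\theta$ of a periodic subharmonic function is convex in $\eta$. So $e^{x\eta}\Psi(\eta,\delta)$ is convex in $\eta$ for every $x$, which implies that $\log\Psi(\cdot,\delta)$ is convex. Interpolating between $\eta$ and $\delta$, and using $\Psi\le1$, we obtain
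\begin{equation}\label{eq:up}
\Psi(\delta/\lambda^2,\delta)\le\Psi(\eta,\delta)^{1-1/\lambda^2}\qquad\text{for }0\le\eta\le\delta/\lambda^2.
\end{equation}
On the other hand, $F^{2\delta}=F^\delta*\varphi_{\sqrt3\delta}$. So for $\delta\le1/2$, inequality \eqref{eq:N3} gives
\begin{equation}\label{eq:across}
\Psi(\delta/\lambda^2,2\delta)\le\big(1+O(1/\lambda)\big)\,\Psi(\delta/\lambda^2,\delta).
\end{equation}
Start from $(\eta,\delta)=(0,\alpha)$, and alternate \eqref{eq:up} and \eqref{eq:across} until reaching $\Psi_*=\Psi(\delta/\lambda^2,\delta)$ with $\delta\in(1/2,1]$. Since $1/\alpha\le2\sqrt n$, each inequality is used at most $\lambda$ times. Therefore $\Psi_*\lesssim\Psi(0,\alpha)^{1-1/\lambda}$.

At the final value of $\eta$, inequality \eqref{eq:N2} and $\alpha\sqrt n\ge1/2$ give $N\lesssim\lambda^3\alpha\sqrt n$. By \eqref{eq:mass},
\[
\Psi_*\gtrsim\frac{|\sigma(0)|}{n(\lambda^3\alpha\sqrt n)^{1/2}}\ge n^{-4}.
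\]
Since $\lambda=\log n$, it follows that $\Psi(0,\alpha)\gtrsim\Psi_*^{1+1/(\lambda-1)}\gtrsim\Psi_*$. Together with \eqref{eq:start}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\PP\ne\QQ$. After cancelling common points, the measure $\mu$ of Observation~\ref{obs:reflect} is admissible. Fix an optimal matching for it. By \eqref{eq:V}, it suffices to prove
\[
\frac W{\lambda^{7/2}(nK)^{1/4}}\lesssim\E\,V(u,\mu)\lesssim W.
\]
Since $K\le n$, errors of size $O(W/n)$ are negligible.

For the upper bound, note that the vectors $\nabla g_{2^k}(p)$ are independent, centered and bounded, and that there are $O(K)$ of them. So $\E|\nabla u(p)|^2\lesssim1+\beta^2K\lesssim1$. As $V(u,\mu)$ is at most the sum of $|u(p)-u(q)|$ over the matched pairs, we get $\E\,V(u,\mu)\lesssim W$.

For the lower bound, we first split $\mu$ into clusters. Join two points of $X$ if they are at most $n^5W$ apart, and let $\mu_j$ be the restrictions of $\mu$ to the connected components. No matched pair is split. So each $\mu_j$ is admissible, and the costs $W_j=\|\mu_j\|_\OT$ add up to $W$.

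The function $u$ is always $n$-Lipschitz, since $|\nabla u|\lesssim\sqrt K$. For each matched pair $(p,q)$, consider the interval between $u(p)$ and $u(q)$, which has length at most $nW$. By the randomness of $v$ alone, two such intervals from different clusters meet with probability $O(n^{-4})$. Thus, except with probability $O(n^{-2})$, the functions $c\mapsto\mu_j\{u>c\}$ have disjoint supports. Since $\sum_jV(u,\mu_j)\le nW$ always holds,
\begin{equation}\label{eq:clusters}
\E\,V(u,\mu)\ge\sum_j\E\,V(u,\mu_j)-O(W/n).
\end{equation}

There are at most $2n$ clusters, so those with $W_j\ge W/(4n)$ carry at least half of the cost. Fix one of them. Its diameter is at most $16n^7W_j$. Lemmas~\ref{lem:scale}, \ref{lem:heavy} and~\ref{lem:light}, applied to $\mu_j$, give a scale $s=2^k\in[W_j/n^2,\,nW_j]$ such that
\begin{equation}\label{eq:onescale}
R(s,\alpha)\gtrsim\frac{W_j}{\lambda^{5/2}(nK)^{1/4}}\qquad\text{for all }\alpha\in[\beta/2,\beta],
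\end{equation}
where $R$ now refers to $\mu_j$. The points lie on the grid, so $1\le W_j\le3n\Delta$, and hence $|k|\le2K$. Condition on the event $k_0\equiv k\pmod b$, which has probability $1/b$.

The terms of $u$ at scales below $s$ are $O(2^{-b}s)$ in total. The sum of the terms at scales above $s$ has second derivatives $O(2^{-b}/s)$. On the cluster, this sum is therefore within $O(2^{-b}n^{16}W_j)$ of its affine approximation at a fixed point of the cluster. Let $v'$ be the gradient of that approximation. Adding a constant to $u$ does not change $V$, and changing $u$ by at most $\epsilon$ changes $V$ by at most $4n\epsilon$. Since $2^b\ge n^{18}$,
\[
V(u,\mu_j)\ge V\big(\langle v+v',\cdot\rangle+\beta g_s,\ \mu_j\big)-O(W_j/n).
\]
As above, $\E|v'|^2\lesssim1$. Choose $C_0$ so that $|v'|\le C_0-2$ with probability at least $1/2$. Then the event that $|v'|\le C_0-2$ and $1\le|v+v'|\le2$ has probability $\gtrsim1$. Given this event, $v+v'$ is uniform on the annulus and independent of $g_s$. Dividing the function by $|v+v'|$ and applying \eqref{eq:onescale} with $\alpha=\beta/|v+v'|$, we conclude that
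\[
\E\,V(u,\mu_j)\gtrsim\frac1b\cdot\frac{W_j}{\lambda^{5/2}(nK)^{1/4}}.
\]
Substituting into \eqref{eq:clusters} completes the proof.
\end{proof}

\noindent\textbf{Remark.} The hard diagrams of Section~\ref{sec:lower} have equal sizes and lie far from the diagonal, and Section~\ref{sec:upper} uses the diagonal only through Observation~\ref{obs:reflect}. So the same bounds, again for $n\ge\log\Delta$, hold for additive embeddings of optimal transport between multisets of equal size at most $n$ in $\{0,\dots,\Delta\}^2$. In the lower bound one subtracts $\phi(0)$ from $\phi$. In the upper bound one replaces $\bar p$ by the origin and Theorem~\ref{thm:CW} by \cite{IT}.

\section{Concluding remarks}

For $n\ge\log\Delta$, we determined the least distortion of an additive $L_1$-embedding up to a power of $\log\log\Delta$. Up to such factors, the quadtree embedding of Chen and Wang becomes optimal at $n=\log^3\Delta$ points. Below that size our improvement is asymptotic, and like their guarantee it holds in expectation. We make no claim about its performance in practice.

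The correct power of $\log\log\Delta$ is not settled here, and our theorems do not cover $n<\log\Delta$. The lower bound relies on additivity, so it does not apply to general embeddings or to the flowtree estimate of \cite{CW}. It would also be interesting to find the corresponding threshold for point sets in higher dimensions, where the curves in both proofs become hypersurfaces.

\appendix
\section{Additional proofs}
\label{app}

\begin{proof}[Proof of Observation~\ref{obs:reflect}]
Take an optimal partial matching of $\PP$ and $\QQ$ together with its mirror image, and join each unmatched point to its reflection. This is a perfect matching between $\PP+\bar\QQ$ and $\QQ+\bar\PP$ of cost $2\,\dW(\PP,\QQ)$.

Conversely, given such a perfect matching, keep only its edges between $\PP$ and $\QQ$. Every other point of $\PP$ or $\QQ$ has its own edge that crosses the diagonal. That edge is at least as long as the cost of leaving the point unmatched.
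\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Take an optimal matching, and a $1$-Lipschitz $f_0$ with $f_0(p)-f_0(q)=|p-q|$ on each matched pair. Let $I$ be the union of the intervals $[f_0(q),f_0(p)]$, and let $f(x)$ be the length of $I\cap(-\infty,f_0(x)]$. Then $f$ is $1$-Lipschitz, $0\le f\le W$, and $\int f\,d\mu=W$.

Let $\varrho_r$ be the probability density proportional to $\chi(\cdot/r)$, and put $\mu^r=\mu*\varrho_r$. We have $\|\mu-\mu^r\|_\OT\le4nr$, which is at most $W/4$ for a power of two $r_0\asymp W/n$. The function $f*\varrho_r$ is $O(W/r)$-Lipschitz, so $\int f\,d\mu^r\lesssim W^2/r$. This is at most $W/4$ for a power of two $r_1\asymp W$ with $r_1>r_0$. Therefore $\|\mu^{r_0}-\mu^{r_1}\|_\OT\ge W/2$. Since $\mu^r*\varrho_{2r}=\mu^{2r}*\varrho_r$,
\[
\|\mu^r-\mu^{2r}\|_\OT\le\|\mu^r-\mu^r*\varrho_{2r}\|_\OT+\|\mu^{2r}-\mu^{2r}*\varrho_r\|_\OT\le2r\|\mu^r\|_1+r\|\mu^{2r}\|_1.
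\]
There are $O(\lambda)$ powers of two in $[r_0,r_1]$, so one of them has $r\|\mu^r\|_1\gtrsim W/\lambda$. Finally, $r\|\mu^r\|_1\asymp\frac1r\int|\sigma|$.
\end{proof}

\end{document}
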